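\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{cite}

\def\bfx{{\mathbf{x}}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\um}{\underline{m}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{\LARGE\textbf{Directional Convexity and the Correct Convergence\\ of Min-Sum Loopy Belief Propagation\\ in Lattice Interpolation Problems}}
\author{Claude}
\date{Autonomous unpublished manuscript}
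\maketitle

\begin{abstract}
This work gives a geometric criterion for the success of Min-Sum Loopy Belief Propagation (LBP) in MAP interpolation from boundary data. The model is any translation-invariant, finite-range Ising ferromagnet on $\Z^d$, $d\ge2$, without external field. Each color of the boundary has a directional convex hull, which does not depend on the coupling strengths. If the two hulls are disjoint, then LBP converges in finitely many iterations from every initialization, and it finds exactly which values each site takes in MAP solutions. A version of this holds for labels in any finite metric space. For the Ising model, disjointness is also necessary for correctness from every initialization on large scales. We prove this exactly for magnified nearest-neighbor instances, and asymptotically for every neighborhood on strictly convex domains with generic boundary data. For $d\ge3$ and fine lattices, \emph{every} black and white pattern on the overlap of the hulls is approximated by a fixed point, and is produced by a vanishingly small perturbation of the zero initialization. This happens already on a cube whose black and white boundary parts are both connected.
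\end{abstract}

\section{Introduction}\label{sec:intro}

This paper asks when Min-Sum Loopy Belief Propagation (LBP) solves the MAP interpolation problem on a lattice, and what it computes when it does not. The labels on a finite set $B\subset\Z^d$ are unknown, the labels $\bfx_{\partial B}$ on its boundary are given, and one seeks the configurations $\bfx_B$ that minimize
\begin{equation}\label{eq:cost}
O(\bfx_B,\bfx_{\partial B})=\sum_{\{i,j\}:\,i\in B}J_{ij}\,\rho(x_i,x_j).
\end{equation}
The sum is over edges, the $J_{ij}>0$ are couplings, and $\rho$ is a metric on the labels. In the Ising model the labels are black ($+1$) and white ($-1$), and \eqref{eq:cost} is a weighted count of \emph{odd bonds}, the edges whose ends disagree. This problem is the decoding step in cutset coding of images \cite{RNP}.

The standard guarantees for LBP say little here. They require a single cycle \cite{Weiss}, weak interactions \cite{MK}, external fields of one sign \cite{Koehler}, or a matching problem with a unique optimum \cite{BSS,SMW}. On general graphs, an assignment read off a fixed point without ties is optimal against changes on trees and single cycles \cite{WF}, but it need not be globally optimal. A lattice has many short cycles, the boundary pulls in both directions, and there are often exponentially many optima. The Ising case can be solved by minimum cuts \cite{GPS} or by modified message passing \cite{KW,TGZF}. Our subject is the unmodified algorithm.

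Wang, Reyes and Neuhoff \cite{WRN} found that LBP can nevertheless be exact. They considered the $N\times N$ block with four neighbors, unit couplings, and a boundary made of one black run and one white run. From zero initial messages, LBP then computes the true differences of min-marginals in $2N$ iterations. They left other boundaries open and hoped that the success of LBP would extend to further interpolation problems.

We show that the underlying property is a form of convexity. Start from $B$ and repeatedly delete any site that is not the midpoint of two neighbors, each of which is an undeleted site of $B$ or a black boundary site. What remains is the \emph{black hull} $K^+$. The white hull $K^-$ is defined in the same way. Our results are as follows.

\begin{enumerate}
\item If $K^+\cap K^-=\emptyset$, then from every initialization LBP converges in finite time and identifies the labels that each site takes in MAP solutions (Theorem~\ref{thm:correct}). The dimension, neighborhood, couplings and shape of $B$ are arbitrary. The theorem extends to metric labels, where it covers the triple junctions of the four-neighbor Potts model on a rectangle.
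\item On large scales the condition is necessary in the Ising model, and the hulls are exactly what LBP computes from the extreme initializations. For nearest neighbors this holds for every instance after magnification by a constant factor, which is $2$ for equal couplings (Theorem~\ref{thm:magnify}). For any neighborhood it holds in the limit of fine lattices on a strictly convex domain with generic data (Theorem~\ref{thm:limit}).
\item If $d\ge3$, then on fine lattices LBP can be made to output, up to a set of small volume, any prescribed pattern on the overlap of the hulls. Initial messages of size $e^{-\sqrt N}$ suffice on a lattice of mesh $1/N$ (Theorem~\ref{thm:any}).
\end{enumerate}

In particular, the criterion ignores the couplings, although they determine the surface tension that a MAP solution minimizes \cite{BK}. It also shows that the one-run theorem of \cite{WRN} relies on planarity. On a cube with three black faces around a corner and three white faces, LBP with equal nearest-neighbor couplings is exact. If the three black faces form a U instead, every picture is close to a fixed point.

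Three limits should be kept in mind. Correctness here means that LBP finds the right set of minimizing labels at each site. The numerical values of the estimates can be wrong even then, and we prove them exact only for monotone boundaries in the uniform nearest-neighbor Ising model (Proposition~\ref{prop:values}). The negative results concern two labels. Finally, when the hulls overlap we describe what small perturbations of the zero initialization can do, but we do not determine the trajectory from exactly zero.

Several ingredients come from earlier work. The forward and backward phases of convergence are the idea of \cite{WRN}. Hulls that are convex only along prescribed directions were studied by Aumann and Hart \cite{AH} and by Matou\v sek and Plech\'a\v c \cite{MP,Mat}, and deleting extremal grid points is the algorithm of \cite{MP} for separately convex hulls. For nearest neighbors the deletion process is modified bootstrap percolation \cite{Holroyd}, where rescaling by blocks is a standard tool. Monotonicity of ferromagnetic message passing is also standard; see \cite{Koehler}. Interlocking frozen domains have been observed in three-dimensional zero-temperature spin dynamics \cite{SKR}. To our knowledge, the link between LBP and directional convexity is new.

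Section~\ref{sec:background} sets up the problem and the algorithm. Section~\ref{sec:results} defines the hulls and states the results. Section~\ref{sec:fb} contains the technical lemmas, and Sections~\ref{sec:pf1}--\ref{sec:pf4} prove the four theorems.

\section{Background and Problem Formulation}\label{sec:background}

\subsection{Lattice graphs and configurations}

Fix $d\ge2$ and a finite set $D\subset\Z^d\setminus\{0\}$ of \emph{directions}. We assume that $D$ generates $\Z^d$ and contains no two opposite vectors. The neighbors of a site $i$ are the sites $i\pm u$, $u\in D$, and they form the set $\partial i$. An edge with difference $\pm u$ has coupling $J_{ij}=J_u=J_{-u}>0$. We write $J_{\min}$ and $J_{\max}$ for the smallest and largest couplings and put $\Lambda=\sum_{u\in D}J_u$. The \emph{nearest-neighbor} model has $D=\{e_1,\dots,e_d\}$. In the plane this is the four-neighbor model, and adding $(1,1)$ and $(1,-1)$ gives the eight-neighbor model.

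An \emph{instance} consists of a finite set $B\subset\Z^d$ and a configuration $\bfx_{\partial B}$ on the set $\partial B$ of sites outside $B$ that have a neighbor in $B$. Labels lie in a finite metric space $(\mathcal X,\rho)$. Let $R^c$ be the set of boundary sites with label $c$. For labels $c,z$ put
\[
[c,z]=\{y:\rho(c,y)+\rho(y,z)=\rho(c,z)\}.
\]
By the triangle inequality, $y\in[c,z]$ and $z\in[c,z']$ imply $y\in[c,z']$. The \emph{Potts model} has all distances between distinct labels equal to $1$. The \emph{Ising model} is the Potts model with labels $\pm1$.

\subsection{MAP estimation and global solutions}

Following \cite{WRN}, we call the minimizers of \eqref{eq:cost} \emph{global solutions}. The min-marginal of a site $i\in B$ is
\[
O_i^*(y)=\min_{\bfx_B:\,x_i=y}O(\bfx_B,\bfx_{\partial B}).
\]
Its minimizers are the labels that $i$ takes in global solutions. In the Ising model, the \emph{local solution} is $o_i^*=O_i^*(-1)-O_i^*(1)$.

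\subsection{Belief Propagation}

Each $i\in B$ receives a message $M^n_{j\to i}:\mathcal X\to\R$ from each neighbor $j$ at each iteration $n\ge0$. Messages that differ by an additive constant are identified. A boundary site always sends $M^n_{j\to i}=J_{ij}\rho(\cdot,x_j)$. For $j\in B$ and $n\ge1$,
\begin{equation}\label{eq:update}
M^n_{j\to i}(y)=\min_{z\in\mathcal X}\Big\{J_{ij}\rho(y,z)+\sum_{k\in\partial j\setminus i}M^{n-1}_{k\to j}(z)\Big\}.
\end{equation}
Any function produced by \eqref{eq:update} is $J_{ij}$-Lipschitz. An \emph{initialization} is an arbitrary choice of $J_{ij}$-Lipschitz functions $M^0_{j\to i}$ for $j\in B$. The usual choice is zero. The \emph{belief} at $i$ is $\hat O^n_i=\sum_{j\in\partial i}M^n_{j\to i}$.

\begin{definition}[\textbf{Correct convergence}]
Site $i$ is \emph{correct} at iteration $n$ if $\hat O_i^n$ and $O_i^*$ have the same set of minimizers. LBP \emph{converges correctly in $n_0$ iterations} if, for $n\ge n_0$, the messages do not depend on $n$ and every site is correct.
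\end{definition}

\section{Difference messages, hulls and local solutions}\label{sec:results}

In the Ising model we use the difference messages $m^n_{j\to i}=M^n_{j\to i}(-1)-M^n_{j\to i}(1)$, which lie in $[-J_{ij},J_{ij}]$. Boundary sites send $J_{ij}x_j$. Evaluating \eqref{eq:update} at $y=\pm1$ gives
\begin{equation}\label{eq:diff}
m^n_{j\to i}=\Big[\sum_{k\in\partial j\setminus i}m^{n-1}_{k\to j}\Big]_{J_{ij}},\qquad [s]_J:=\max(-J,\min(J,s)).
\end{equation}
This update is continuous and order preserving. The \emph{estimate} of the local solution is $\hat o_i^n=\sum_{j\in\partial i}m^n_{j\to i}$, and $i$ is correct exactly when $\sign\hat o_i^n=\sign o_i^*$, where $\sign0=0$. The \emph{all-black} and \emph{all-white} initializations are $m^0_{j\to i}=J_{ij}$ and $m^0_{j\to i}=-J_{ij}$. By monotonicity, the messages converge from both.

\begin{definition}[\textbf{Hulls and ranks}]
A set $S\subseteq B$ is \emph{supported by} $R\subseteq\partial B$ if each $i\in S$ has a direction $u$ such that both $i+u$ and $i-u$ lie in $S\cup R$. The \emph{hull} $K(R)$ is the largest set supported by $R$. In the Ising model we write $K^\pm=K(R^\pm)$.

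For a label $c$, the \emph{rank} $\tau_c$ is $0$ on $R^c$ and $\infty$ on the rest of $\partial B$. Inductively, a site $i\in B$ has $\tau_c(i)\le t$, where $t\ge1$, if for every $u\in D$ at least one of $i\pm u$ has rank at most $t-1$. Sites that never qualify have rank $\infty$. The \emph{depth} of the instance is $T=\max_{i\in B}\min_c\tau_c(i)$.
\end{definition}

The two notions are complementary:
\begin{equation}\label{eq:dual}
\{i\in B:\tau_c(i)=\infty\}=K(\partial B\setminus R^c).
\end{equation}
Indeed, the left side is supported by $\partial B\setminus R^c$. Conversely, a set supported by $\partial B\setminus R^c$ contains no site of finite rank, because one of least rank would have a neighbor of smaller rank in the set. Thus, in the Ising model, $T<\infty$ if and only if $K^+\cap K^-=\emptyset$.

\begin{theorem}\label{thm:correct}
Consider any finite metric space of labels, any directions and couplings, and any instance of finite depth $T$. From every initialization, LBP converges correctly in $2T$ iterations, and the limiting messages do not depend on the initialization. In the Ising model, the limiting estimates and the local solutions are positive on $K^+$, negative on $K^-$, and zero elsewhere.
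\end{theorem}

A \emph{run} on the boundary of a planar rectangle is a maximal set of cyclically consecutive boundary sites with the same label.

\begin{corollary}\label{cor:examples}
In each of the following cases, for all couplings and from every initialization, LBP converges correctly in $C_D(1+\diam B)$ iterations, where $C_D$ depends only on $D$.
\begin{enumerate}[label=(\alph*)]
\item The model is Ising, and no site of $B$ lies in both $\conv R^+$ and $\conv R^-$.
\item The model is Ising with eight neighbors, and $B$ is a rectangle whose boundary has one black run and one white run.
\item The label metric is arbitrary, there are four neighbors, and $B$ is a rectangle whose boundary has at most three runs.
\end{enumerate}
\end{corollary}

The exactness of the values found in \cite{WRN} has an analogue in every dimension and for every shape of $B$.

\begin{proposition}\label{prop:values}
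Consider the nearest-neighbor Ising model with unit couplings. Suppose the boundary is \emph{monotone}, meaning that there are no $w\in R^-$ and $z\in R^+$ with $w\le z$ coordinatewise. Then $T$ is finite and, from every initialization, $\hat o_i^n=o_i^*$ for all $i\in B$ and $n\ge2T$.
\end{proposition}

Finite depth alone does not give the values. Take $B=\{1,2\}^2$ with white boundary sites $(3,1),(1,3),(2,3)$ and the other five black. Then $T=3$, but at the site $(1,1)$ the limiting estimate is $4$ and the local solution is $2$.

We turn to necessity, and \emph{the remaining theorems concern the Ising model}. The hulls of a one-site instance can overlap although LBP is trivially exact on it, so a converse must exclude features of microscopic size. The \emph{$N$-fold magnification} of a nearest-neighbor instance replaces each site $a$ by the cube $Na+\{0,\dots,N-1\}^d$, and boundary sites inherit their colors. Throughout, $\eta_N$ is any sequence with
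\[
0<\eta_N\le J_{\min},\qquad \log(1/\eta_N)=o(N).
\]

\begin{theorem}\label{thm:magnify}
Take any nearest-neighbor instance, with hulls $K^\pm$ and depth $T$. Run LBP on its $N$-fold magnification, where $N\ge1+J_{\max}/J_{\min}$.
\begin{enumerate}[label=(\alph*)]
\item From the all-black initialization, the limiting estimates are positive exactly on the magnification of $K^+$. The same holds with colors and signs reversed.
\item LBP converges correctly from every initialization if and only if $K^+\cap K^-=\emptyset$. In that case it does so in $2dTN$ iterations.
\item Suppose $K^+\cap K^-\ne\emptyset$. At each iteration $n\ge N$, one of the two constant initializations $\pm\eta_N$ leaves at least a fraction $\frac12-o(1)$ of the magnified overlap incorrect, as $N\to\infty$.
\end{enumerate}
\end{theorem}

To treat general neighborhoods and curved boundaries we need hulls in the continuum. A \emph{scene} is a partition $\R^d=\Omega\cup U^+\cup U^-$ with $\Omega$ bounded. Its $N$th instance has $B_N=\{i\in\Z^d:i/N\in\Omega\}$, and a boundary site $j$ is black or white according as $j/N$ lies in $U^+$ or $U^-$.

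\begin{definition}[\textbf{Frames}]
A \emph{tip} of a compact set $F\subset\R^d$ is a point of $F$ that is not the midpoint of a nondegenerate segment in $F$ parallel to a vector of $D$. A \emph{black frame} is a compact set at positive distance from $U^-$ whose set of tips is at positive distance from $\Omega$. The \emph{black hull} $H^+$ is the set of points of $\Omega$ that lie in a black frame. White frames and $H^-$ are defined by exchanging $U^+$ and $U^-$.
\end{definition}

Finite unions, small translates and small closed neighborhoods of black frames are black frames. Hence every compact subset of $H^+$ lies in one frame. The hulls are open if $\Omega$ is open. The overlap $H^+\cap H^-$ is always open, since its points are at positive distance from $U^+\cup U^-$.

\begin{theorem}\label{thm:limit}
Fix any directions and couplings. Let $\Omega$ be a bounded open convex set whose boundary contains no segment, and let $g:\R^d\to\R$ be continuous. Put $U^+=\{g>\alpha\}\setminus\Omega$ and $U^-=\{g\le\alpha\}\setminus\Omega$. For all but countably many $\alpha$, and every $\epsilon>0$, there is a constant $C$ with the following property. For all large $N$ there is a set of at most $\epsilon N^d$ sites such that, for all other $i\in B_N$ and all $n\ge CN$:
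\begin{enumerate}[label=(\alph*)]
\item From every initialization, $\hat o_i^n\le0$ if $i/N\notin H^+$, and $\hat o_i^n\ge0$ if $i/N\notin H^-$.
\item From the constant initialization $\eta_N$, we have $\hat o_i^n>0$ if and only if $i/N\in H^+$. From $-\eta_N$, we have $\hat o_i^n<0$ if and only if $i/N\in H^-$.
\item If $H^+\cap H^-=\emptyset$, then $i$ is correct from every initialization.
\end{enumerate}
\end{theorem}

If the hulls overlap, the two initializations in (b) give opposite signs on a positive fraction of the sites, so they cannot both be nearly correct. Thus, for these scenes, LBP is asymptotically correct from every initialization if and only if $H^+\cap H^-=\emptyset$.

The last theorem shows that in three or more dimensions the boundary places no macroscopic constraint on the colors that LBP assigns inside the overlap.

\begin{theorem}\label{thm:any}
Let $d\ge3$. Fix any directions, couplings and scene, and put $G=H^+\cap H^-$. For every measurable $\phi:G\to\{\pm1\}$ and every $\epsilon>0$ there is a set $Y\subseteq G$ with $\vol(G\setminus Y)<\epsilon$ such that the following holds for all large $N$. There is an initialization with $|m^0_{j\to i}|\le\eta_N$ for all $j\in B_N$ from which
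\[
\sign\hat o^n_{\lfloor Nz\rfloor}=\phi(z)\qquad\text{for all }z\in Y\text{ and }n\ge N.
\]
There is also a fixed point of LBP whose estimates have these signs.
\end{theorem}

For example, take the cube with nearest neighbors. Color two opposite faces and the top black, and the other three faces white. Both colors are connected on the surface of the cube. This instance is the magnification of a single site that belongs to both hulls, so by \eqref{eq:KH} below, $G$ is the whole open cube. Three black faces around a corner, by contrast, give a monotone boundary after a reflection, and Proposition~\ref{prop:values} applies.

\section{Forward and backward convergence}\label{sec:fb}

\subsection{Sites of finite rank}

Fix a label $c$. For each $i\in B$ of finite rank and each $u\in D$, choose one of $i\pm u$ whose rank is smaller than that of $i$. Call it a \emph{$c$-parent} of $i$, or simply a parent, and denote the other of $i\pm u$ by $q_u(i)$. The first lemma generalizes the Forward Convergence Lemma of \cite{WRN}: the parents of a site carry half of its total coupling, so they outweigh the other inputs to any message it sends onward.

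\begin{lemma}[\textbf{Forward Convergence}]\label{lem:forward}
Let $j\in B$ have finite rank, and let $i\in B$ be a neighbor that is not a parent of $j$. From every initialization, $M^n_{j\to i}=J_{ij}\rho(\cdot,c)$ for all $n\ge\tau_c(j)$. Every parent $p$ of $j$ sends $J_{pj}\rho(\cdot,c)$ to $j$ for all $n\ge\tau_c(j)-1$. For these $n$ we have $\hat O^n_j=\Lambda\rho(\cdot,c)+f$ with $f$ $\Lambda$-Lipschitz, so $c$ minimizes $\hat O_j^n$.
\end{lemma}

\begin{proof}
We use induction on the rank. A parent $p$ of $j$ either lies in $R^c$, or is a site of smaller rank that does not have $j$ as a parent. This gives the claim about parents, and hence the claim about the belief. For $n\ge\tau_c(j)$, the sum in \eqref{eq:update} is therefore $\Phi=\Lambda\rho(\cdot,c)+f'$ with $f'$ $(\Lambda-J_{ij})$-Lipschitz. So $\Phi(z)\ge\Phi(c)+J_{ij}\rho(z,c)$ for all $z$. By the triangle inequality, the minimum in \eqref{eq:update} is attained at $z=c$.
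\end{proof}

The same structure controls the global solutions. Let $W\subseteq B$ be a set of sites of finite rank that contains every parent in $B$ of each of its sites. To \emph{sweep} $W$ is to give its sites the label $c$, one at a time, in order of nondecreasing rank.

\begin{lemma}[\textbf{Sweeping}]\label{lem:sweep}
The step of a sweep at site $i$ lowers the cost by
\begin{equation}\label{eq:drop}
\sum_{u\in D}J_u\big\{\rho(c,x_i)+\rho(x_i,x_{q_u(i)})-\rho(c,x_{q_u(i)})\big\},
\end{equation}
where $\bfx$ is the configuration just before the step. Every term is nonnegative. In particular, $c$ minimizes $O_i^*$ whenever $\tau_c(i)<\infty$.
\end{lemma}

\begin{proof}
When $i$ is reached, all its parents have label $c$, which gives \eqref{eq:drop}. For the last claim, sweep all sites of finite rank, starting from a global solution.
\end{proof}

In the Ising model, a finite rank $\tau_+(i)$ thus gives $o_i^*\ge0$, and $\hat o_i^n\ge0$ for $n\ge\tau_+(i)$. Strict inequalities travel in the opposite direction, from high rank to low rank.

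\begin{lemma}[\textbf{Backward Convergence}]\label{lem:backward}
In the Ising model, let $S$ be supported by $R^+$, with $\tau_+\le T_0$ on $S$. For $i\in S$ we have $o_i^*>0$ and, from every initialization, $\hat o_i^n\ge2J_{\min}$ for all $n\ge2T_0$.
\end{lemma}

\begin{proof}
We prove the bound for $n\ge2T_0-\tau_+(i)$, by downward induction on the rank. By Lemma~\ref{lem:forward},
\[
\hat o^n_i=\sum_{u\in D}\big(J_u+m^n_{q_u(i)\to i}\big),
\]
and every term is nonnegative. Choose $u$ with $i\pm u\in S\cup R^+$ and put $q=q_u(i)$. If $q\in R^+$, or if $i$ is not a parent of $q$, the term for $u$ is $2J_u$. Otherwise $q$ has larger rank and $m^{n-1}_{i\to q}=J_u$. The term is then $J_u+[\hat o_q^{n-1}-J_u]_{J_u}$, which is at least $2J_{\min}$ by induction.

Now suppose that a global solution has a white site in $S$, and sweep all sites of finite rank. Consider the last site of $S$ that turns black. At that moment two opposite neighbors of it are black, so \eqref{eq:drop} is positive. This contradicts optimality.
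\end{proof}

\begin{lemma}\label{lem:convex}
If $i\in B$ lies outside $\conv(\partial B\setminus R^c)$, then $\tau_c(i)\le C'_D(1+\diam B)$, where $C'_D$ depends only on $D$.
\end{lemma}

\begin{proof}
Choose a linear function $\lambda$, nonzero on every direction, that is smaller at $i$ than at each site of $\partial B\setminus R^c$. Change the signs of the directions so that $\lambda>0$ on $D$. A path from $i$ with steps in $-D$ can leave $B$ only through $R^c$. By induction, $\tau_c(i)$ is at most the largest number of sites on such a path inside $B$. Only finitely many choices of signs occur. For each, fix a linear function that is at least $1$ on every direction. It bounds the length of the path by a constant times $\diam B$.
\end{proof}

\subsection{Cells}

The rest of this section concerns the Ising model, and each statement has a counterpart with the colors reversed. For an integer $\kappa\ge1$ and $a\in\Z^d$, define the \emph{cell}
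\[
Q_a=\Big\{\kappa a+\sum_{u\in D}t_uu:\ t_u\in\{0,\dots,\kappa-1\}\Big\}.
\]
The cells cover $\Z^d$, because $D$ generates it, and they may overlap. Increasing $t_u$ beyond $\kappa-1$ leads through $\kappa$ sites of $Q_{a+u}$, and decreasing it below $0$ leads through $\kappa$ sites of $Q_{a-u}$.

The next two lemmas show that cells obey the deletion rule that defines the hulls. A cell that the rule deletes is cleared by forward convergence. A family of cells that the rule keeps can hold its color forever. Say that a cell is \emph{cleared at time $t$} if $\tau_+\le t$ at all its sites in $B\cup\partial B$.

\begin{lemma}[\textbf{Erosion}]\label{lem:erosion}
Suppose that $Q_a$ contains no white boundary site, and that for each $u$ one of $Q_{a\pm u}$ is cleared at time $t$. Then $Q_a$ is cleared at time $t+|D|\kappa$.
\end{lemma}

\begin{proof}
Let $j=\kappa a+\sum t_uu$ be a site of $Q_a\cap B$. Put $t'_u=t_u$ if $Q_{a-u}$ is cleared at time $t$, and $t'_u=\kappa-1-t_u$ otherwise. In each direction $u$, the site $j$ has a neighbor that either lies in a cleared cell or lies in $Q_a$ with $t'_u$ smaller by one. Induction on $\sum t'_u$ gives $\tau_+(j)\le t+1+\sum t'_u$.
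\end{proof}

\begin{lemma}[\textbf{Barrier}]\label{lem:barrier}
Let $\kappa\ge1+J_{\max}/J_{\min}$ and $\cK\subset\Z^d$. Suppose that no cell $Q_a$ with $a\in\cK$ contains a white boundary site. Suppose also that each $a\in\cK$ with $Q_a\cap B\ne\emptyset$ has a direction $u$ with $a\pm u\in\cK$. Then $S=B\cap\bigcup_{a\in\cK}Q_a$ is supported by $R^+$, and there is a vector of messages $\um$ such that:
\begin{enumerate}[label=(\roman*)]
\item $\um_{j\to i}=-J_{ij}$ for $j\in B\setminus S$;
\item one update applied to $\um$ decreases no message;
\item the estimates computed from $\um$ are positive on $S$.
\end{enumerate}
Consequently, if at some iteration $m_{j\to i}=J_{ij}$ for all $j\in S$, then the estimates on $S$ are positive from then on, and they are bounded away from zero.
\end{lemma}

\begin{proof}
For $i\in B$ and $v\in\pm D$, follow the sites $i+v,i+2v,\dots$ until the first one outside $S$. Put $\ell_v(i)=\infty$ if that site is in $R^+$. Otherwise let $\ell_v(i)$ be the number of sites of $S$ passed on the way. Define
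\[
\um_{i+v\to i}=\min\{J_v,\ 2J_{\min}\ell_v(i)-J_v\}.
\]
This has the prescribed values for boundary senders, and it satisfies (i).

Let $j\in S$, and choose $a\in\cK$ with $j\in Q_a$. In each direction $u$, the cell $Q_a$ contains $\kappa$ consecutive sites including $j$, and any boundary site among them is black. Hence $\ell_u(j)+\ell_{-u}(j)\ge\kappa-1$. For a direction $u_0$ with $a\pm u_0\in\cK$, the same reasoning gives $\ell_{\pm u_0}(j)\ge\kappa$. In particular, $S$ is supported by $R^+$. Put $\sigma_u=\um_{j+u\to j}+\um_{j-u\to j}$. Since $J_{\min}(\kappa-1)\ge J_{\max}$, we obtain
\[
\sigma_u\ge0\quad\text{for all }u,\qquad \sigma_{u_0}=2J_{u_0}.
\]
This proves (iii).

For (ii), only senders $j\in S$ need checking. The updated message from $j$ to $i=j-v$ is
\[
\Big[\um_{j+v\to j}+\sum_{u\ne\pm v}\sigma_u\Big]_{J_v}.
\]
If $v=\pm u_0$, it equals $J_v$. Otherwise the expression in brackets is at least $\um_{j+v\to j}+2J_{\min}$. This is at least $\um_{j\to i}$, because $\ell_v(i)=\ell_v(j)+1$.

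Finally, if $m_{j\to i}=J_{ij}$ for all $j\in S$, then $m\ge\um$ by (i). By (ii) and monotonicity, this inequality persists.
\end{proof}

\subsection{From frames to barriers}

\begin{lemma}\label{lem:discrete}
Let $F$ be compact, $p\in\R^d$ and $h>0$. Put
\[
\hat Q_a=\Big\{p+h\Big(a+\sum_{u\in D}t_uu\Big):t\in[0,1]^D\Big\},\qquad \cK=\{a\in\Z^d:\hat Q_a\cap F\ne\emptyset\}.
\]
If $a\in\cK$ and $\hat Q_a$ contains no tip of $F$, then $a\pm u\in\cK$ for some $u\in D$.
\end{lemma}

\begin{proof}
Suppose instead that for each $u$ there is a sign $\epsilon_u$ with $a+\epsilon_uu\notin\cK$. Among the $t\in[0,1]^D$ that represent a point of $F\cap\hat Q_a$, choose one that maximizes $\sum\epsilon_ut_u$. The point it represents is the midpoint of a segment in $F$, parallel to some $u$. By maximality, $t_u=1$ if $\epsilon_u=1$, and $t_u=0$ if $\epsilon_u=-1$. In both cases the point lies in $\hat Q_{a+\epsilon_uu}$, a contradiction.
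\end{proof}

\begin{lemma}[\textbf{Planting}]\label{lem:plant}
Let $F$ be a black frame of a scene, and let $\delta>0$. For all large $N$ there is a set $S_N\subseteq B_N$ of the form in Lemma~\ref{lem:barrier} that contains every $i\in B_N$ with $i/N\in F$, and such that $S_N/N$ lies within distance $\delta$ of $F$. Moreover, suppose that $m^0_{j\to i}\ge\eta_N$ for all $j\in B_N$ with $\dist(j/N,F)\le2\delta$. Then $\hat o^n_i>0$ for all $i\in S_N$ and $n\ge N$.
\end{lemma}

\begin{proof}
We may assume $2\delta<\dist(F,U^-)$. Fix $\kappa\ge1+J_{\max}/J_{\min}$, and define $\cK$ as in Lemma~\ref{lem:discrete} with $p=0$ and $h=\kappa/N$. Then $Q_a/N\subset\hat Q_a$, and $\hat Q_a$ has diameter $O(1/N)$. For large $N$, the sets $\hat Q_a$ with $a\in\cK$ lie within $\delta$ of $F$ and so avoid $U^-$. Those that meet $\Omega$ contain no tip. Lemma~\ref{lem:barrier} therefore applies and defines $S_N$.

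It remains to show that a small bias grows to full strength. Put $\gamma=1+2J_{\min}/J_{\max}$. Suppose that every message into $j\in B_N$ is at least $\theta$ times its coupling, where $\theta>0$. Since $|D|\ge2$, the sum in \eqref{eq:diff} is at least $\theta(J_{ij}+2J_{\min})$. So at the next iteration every message out of $j$ is at least $\min(1,\gamma\theta)$ times its coupling.

Let $r=\lfloor\delta'N\rfloor$, where $\delta'=\min(1,\delta/\max_{u\in D}|u|)$. Every site $j$ within graph distance $r$ of $S_N$ has $\dist(j/N,F)\le2\delta$, so it is not a white boundary site. By induction on $n\le r$, every message sent at iteration $n$ from within graph distance $r-n$ of $S_N$ is at least $\min(1,\gamma^n\eta_N/J_{\max})$ times its coupling. For large $N$ we have $\gamma^r\eta_N\ge J_{\max}$. Then at iteration $r\le N$ every message from $S_N$ equals its coupling, and Lemma~\ref{lem:barrier} finishes the proof.
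\end{proof}

\section{Proof of Theorem~\ref{thm:correct} and its consequences}\label{sec:pf1}

The sets $W_c=\{i\in B:\tau_c(i)\le T\}$ cover $B$. Fix a label $c$. It suffices to analyze the messages into $W_c$ and the beliefs on $W_c$. Unless another label is named, parents and ranks refer to $c$.

\paragraph{Step 1: messages from outside $W_c$.}
Let $i\in W_c$ and $j\in W_{c'}\setminus W_c$ be neighbors. We claim that $i$ is not a $c'$-parent of $j$. Suppose it is. Then $i\in W_{c'}$, and $j$ is not a $c'$-parent of $i$, by comparison of ranks. Nor is $j$ a $c$-parent of $i$, since $j\notin W_c$. So the opposite neighbor $2i-j$ is both a $c$-parent and a $c'$-parent of $i$. By Lemma~\ref{lem:forward}, its message to $i$ eventually has both $c$ and $c'$ as its unique minimizer. This is impossible, as $c\ne c'$.

The claim has two consequences. First, $M^n_{j\to i}=J_{ij}\rho(\cdot,c')$ for $n\ge T$. Second, $W_{c'}\setminus W_c$ contains the $c'$-parents in $B$ of its sites, so it can be swept with the label $c'$.

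Sweep the sets $W_{c'}\setminus W_c$, $c'\ne c$, in a fixed order, and then sweep $W_c$. This turns every configuration into one and the same configuration $\xi$ without raising the cost. Hence $\xi$ is a global solution. It equals $c$ on $W_c$, and we extend it to $\partial B$ by the boundary labels. We have shown that for $n\ge T$, every neighbor $j\notin W_c$ of a site $i\in W_c$ sends it the message $J_{ij}\rho(\cdot,\xi_j)$.

\paragraph{Step 2: convergence.}
By Step 1 and Lemma~\ref{lem:forward}, every message into $W_c$ is settled from iteration $T$ on, except those sent by a site of $W_c$ to one of its parents. Here settled means independent of $n$ and of the initialization. A message from $j\in W_c$ to a parent depends only on messages that are settled from iteration $T$ on, and on messages from sites of larger rank to their parent $j$. By downward induction on the rank, it is settled from iteration $2T+1-\tau_c(j)$ on. So all messages are settled by iteration $2T$. We now drop the index $n$ and normalize the beliefs so that $\hat O_i(c)=0$ for $i\in W_c$.

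\paragraph{Step 3: minimizers of the beliefs.}
On $W_c$, the label $c$ minimizes both $\hat O_i$ and $O_i^*$. Fix another label $y$. By downward recursion on the rank, call $i\in W_c$ \emph{free} if for every $u\in D$ the site $q=q_u(i)$ satisfies one of the following:
\begin{enumerate}[label=(F\arabic*)]
\item $q\notin W_c$ and $y\in[c,\xi_q]$;
\item $q\in W_c$, $i$ is a parent of $q$, and $q$ is free.
\end{enumerate}
We show by downward induction that $\hat O_i(y)=0$ if and only if $i$ is free. We have $\hat O_i(y)=\sum_us_u$, where, with $q=q_u(i)$,
\[
s_u=J_u\rho(y,c)+M_{q\to i}(y)-M_{q\to i}(c)\ge0.
\]
If $q\notin W_c$, Step 1 shows that $s_u=0$ exactly when $y\in[c,\xi_q]$. If $q\in W_c$ and $i$ is not a parent of $q$, then $s_u=2J_u\rho(y,c)>0$. If $i$ is a parent of $q$, then $M_{i\to q}=J_u\rho(\cdot,c)$, and \eqref{eq:update} gives
\[
s_u=\min_z\Big\{J_u\big(\rho(c,y)+\rho(y,z)-\rho(c,z)\big)+\hat O_q(z)\Big\}.
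\]
In this case $s_u=0$ exactly when $y\in[c,z]$ for some minimizer $z$ of $\hat O_q$. Write $\hat O_q=\Lambda\rho(\cdot,c)+f$ as in Lemma~\ref{lem:forward}. For $y\in[c,z]$,
\[
\hat O_q(y)\le\Lambda\rho(c,y)+\Lambda\rho(y,z)+f(z)=\hat O_q(z).
\]
So $s_u=0$ exactly when $y$ itself minimizes $\hat O_q$, that is, when $q$ is free.

\paragraph{Step 4: minimizers of the min-marginals.}
We show that $i\in W_c$ has label $y$ in some global solution if and only if it is free.

Modify $\xi$ by giving all free sites the label $y$, and then sweep $W_c$. By (F1) and (F2), every term of \eqref{eq:drop} vanishes at every step. The sweep ends in $\xi$, so the modified configuration is a global solution.

Conversely, let $\bfx$ be a global solution with $x_i=y$. After sweeping the sets $W_{c'}\setminus W_c$, we may assume that $\bfx=\xi$ outside $W_c$. Now sweep $W_c$. By optimality, every term of \eqref{eq:drop} vanishes at every step. We prove by downward induction that every $j\in W_c$ with $y\in[c,x_j]$ is free, where $\bfx$ denotes the configuration before this sweep. This applies in particular to $i$.

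Let $q=q_u(j)$, and let $z$ be the label of $q$ when the sweep reaches $j$. Then $x_j\in[c,z]$. Hence $y\in[c,z]$, and so $z\ne c$. If $q\notin W_c$, this is (F1). If $q\in W_c$, then $q$ is swept after $j$, and $z=x_q$. If $j$ were not a parent of $q$, the step at $q$ would contain the positive term $2J_u\rho(c,x_q)$. So $j$ is a parent of $q$, and $q$ is free by induction. This is (F2).

Steps 3 and 4 show that every site is correct. In the Ising model, $\tau_-=\infty$ on $K^+$ by \eqref{eq:dual}, so $\tau_+\le T$ there, and Lemma~\ref{lem:backward} gives $o_i^*>0$. Likewise $o_i^*<0$ on $K^-$. At all other sites both ranks are finite, and Lemma~\ref{lem:sweep} gives $o_i^*=0$. \qed

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
Case (a) follows from Lemma~\ref{lem:convex} and Theorem~\ref{thm:correct}.

In case (b), the boundary sites lie on the perimeter of a rectangle. Choose two points of the perimeter, other than sites, that separate the runs. If both lie on one side, then one run is contained in that side and its convex hull misses $B$. Otherwise the line through them strictly separates the runs. Either way, (a) applies.

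In case (c), let $B$ have size $N_1\times N_2$ and fix $i\in B$. The four boundary sites in the row and column of $i$ cut the boundary into four arcs that share only their endpoints. The label changes at most three times around the boundary, so one arc has a constant label $c$. Induction from the corresponding corner gives $\tau_c(i)\le N_1+N_2-1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:values}]
Let $P^+$ be the set of $i\in B$ with $i\le z$ for some $z\in R^+$, and let $P^-$ be the set of $i\in B$ with $i\ge w$ for some $w\in R^-$. These sets are disjoint. The lower neighbors $i-e_a$ of a site $i\in B\setminus P^-$ lie in $(B\setminus P^-)\cup R^+$, so $\tau_+$ is finite on $B\setminus P^-$. Also, $P^+$ is supported by $R^+$. Together with the symmetric statements, this gives $K^\pm=P^\pm$ and $T<\infty$. By Theorem~\ref{thm:correct} and symmetry, it remains to treat $i\in P^+$. Let $\nu$ be the number of its upper neighbors $i+e_a$ that lie in $P^+\cup R^+$.

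Consider the limiting messages. By Lemma~\ref{lem:backward}, each site of $P^+$ has estimate at least $2$, so it sends $+1$ to all its neighbors. By downward induction in the coordinate order, each site of $B\setminus P^+$ receives $-1$ from its $d$ upper neighbors and hence sends $-1$ to its lower neighbors. The $d$ lower neighbors of $i$ lie in $P^+\cup R^+$. Therefore $\hat o_i=d+\nu-(d-\nu)=2\nu$.

Call an edge $\{j,j+e_a\}$ that meets $B$ an \emph{ascent} if $j$ is white and $j+e_a$ is black. On each axis-parallel segment that crosses $B$ between two boundary sites, the number of odd bonds is a constant plus twice the number of ascents. So the same is true of the total cost. The configuration that is black exactly on $P^+$ has no ascent, and making $i$ white creates $\nu$ ascents. Thus $o_i^*\le2\nu$.

For each of the $\nu$ indices $a$, choose $z^a\in R^+$ with $z^a\ge i+e_a$. Starting at $i$, raise the coordinates to those of $z^a$ in the cyclic order $a,a+1,\dots,a-1$. Stop at the first boundary site, which is black by monotonicity. These $\nu$ paths are edge-disjoint. Indeed, suppose that paths $a\ne b$ share an edge parallel to $e_r$, and name them so that $a$ is not in the cyclic interval $b,b+1,\dots,r$. On that edge, path $a$ has already raised coordinate $a$ and path $b$ has not, a contradiction. If $i$ is white, each path contains an ascent. Hence $o_i^*\ge2\nu$.
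\end{proof}

\section{Proof of Theorem~\ref{thm:magnify}}\label{sec:pf2}

With $\kappa=N$, the cells $Q_a$ are the cubes of the magnification. By Lemma~\ref{lem:erosion} and induction, if $a$ has rank $\tau_\pm(a)\le t$ in the original instance, then $\tau_\pm\le dNt$ on $Q_a$ in the magnified one.

(a) By \eqref{eq:dual} and Lemma~\ref{lem:forward}, the estimates outside the magnification of $K^+$ are eventually nonpositive. Lemma~\ref{lem:barrier} applies with $\cK=K^+\cup R^+$. It shows that, from the all-black initialization, the estimates on the magnification of $K^+$ stay bounded below by a positive number.

(b) If the hulls are disjoint, the magnified instance has depth at most $dTN$, and Theorem~\ref{thm:correct} applies. If they overlap, then by (a) the all-black and all-white initializations give opposite signs on the magnified overlap, so they are not both correct.

(c) The magnification is the $N$th instance of the scene with $\Omega=B+[0,1)^d$, $U^+=R^++[0,1)^d$, and $U^-$ the rest of $\R^d$. For this scene,
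\begin{equation}\label{eq:KH}
K^\pm+(0,1)^d\subseteq H^\pm.
\end{equation}
To see this for the black hull, fix $z\in(0,1)^d$. For each $a\in K^+$, choose $u$ with $a\pm u\in K^+\cup R^+$ and draw the segment from $a-u+z$ to $a+u+z$. The union of these segments is at positive distance from $U^-$, and its tips lie in $R^++z$. So it is a black frame containing $K^++z$. The white case is the same.

Every compact subset of $(K^+\cap K^-)+(0,1)^d$ therefore lies in a black frame and in a white frame. By Lemma~\ref{lem:plant}, for $n\ge N$ the initializations $\eta_N$ and $-\eta_N$ give opposite signs on all but a fraction $o(1)$ of the magnified overlap. One of them is incorrect on at least half of those sites. \qed

\section{Proof of Theorem~\ref{thm:limit}}\label{sec:pf3}

We show the dependence on the level by writing $U^\pm_\alpha$ and $H^\pm_\alpha$. The set $H^-_\alpha$ increases with $\alpha$. Put $A=\partial\Omega\cap\overline{U_\alpha^-}$, so that $g\le\alpha$ on $A$. Since $\partial\Omega$ contains no segment, $\conv A\subseteq\Omega\cup A$. By compactness, the points $j/N$ with $j$ a white boundary site lie within distance $o(1)$ of $A$. Steps 1--3 have counterparts with the colors and the order of the levels reversed, and the proofs are the same.

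\paragraph{Step 1: approximate frames.}
\emph{Let $\beta>\alpha$ and let $E\subset\Omega$ be compact. There is $\epsilon_0>0$ such that, if $F$ is compact and all its tips lie within $\epsilon_0$ of $A$, then every $z\in E$ within $\epsilon_0$ of $F$ belongs to $H^-_\beta$.}

Let $r=\dist(E,\partial\Omega)$ and $\epsilon_0\le r/5$. Translate $F$ by at most $\epsilon_0$ so that it contains $z$. Then dilate it about $z$ by the factor $1+5\epsilon_0/r\le2$, and call the result $F'$. Every supporting hyperplane of $\Omega$ is at distance at least $r$ from $z$. So the dilation moves each point of $A$ to distance at least $5\epsilon_0$ from $\Omega$. The tips of $F'$ lie within $4\epsilon_0$ of such points, hence at distance at least $\epsilon_0$ from $\Omega$.

The tips of $F'$ also lie within $O(\epsilon_0)$ of $A$. Every extreme point of $\conv F'$ is a tip of $F'$, so $F'$ lies within $O(\epsilon_0)$ of $\conv A$. The compact set $\conv A$ is disjoint from the closed set $\{g\ge\beta\}\setminus\Omega$, which contains $U^+_\beta$. For small $\epsilon_0$, therefore, $F'$ is a white frame at level $\beta$.

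\paragraph{Step 2: generic levels.}
If $F$ is a white frame at level $\alpha$, the tips of $F\cap\overline\Omega$ lie in $A$. Step 1 then gives $\Omega\cap\overline{H^-_\alpha}\subseteq H^-_\beta$ for every $\beta>\alpha$. Exclude the countably many discontinuities of the monotone function $\alpha\mapsto\vol H^-_\alpha$. For the remaining levels, $\Omega\cap\partial H^-_\alpha$ has volume zero.

For each open ball $V$ with rational center and radius, exclude also the level $\inf\{\beta:V\cap H^-_\beta\ne\emptyset\}$. If $\alpha$ is not excluded and such a ball misses $H^-_\alpha$, then it misses $H_\beta^-$ for some $\beta>\alpha$. Hence every compact set disjoint from $\overline{H^-_\alpha}$ is disjoint from some $H^-_\beta$ with $\beta>\alpha$. From now on, fix a level $\alpha$ that is excluded for neither color, and write $H^\pm=H^\pm_\alpha$.

\paragraph{Step 3: ranks outside the white hull.}
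\emph{Let $E\subseteq\overline\Omega$ be compact and disjoint from both $A$ and $\Omega\cap\overline{H^-}$. Then $\tau_+(i)=O(N)$, uniformly over $i\in B_N$ with $i/N\in E$.}

The set $E\cap\partial\Omega$ is disjoint from $\conv A$. So for small $\delta>0$, the set $E'$ of points of $E$ within distance $\delta$ of $\conv A$ is a compact subset of $\Omega$. For large $N$, the sites with $i/N\in E\setminus E'$ lie outside $\conv R^-$, and Lemma~\ref{lem:convex} covers them. By Step 2, choose $\beta>\alpha$ with $E'\cap H^-_\beta=\emptyset$, and take $\epsilon_0$ from Step 1 for $E'$ and $\beta$.

Use cells with $\kappa=\lfloor\theta N\rfloor$ for a small fixed $\theta>0$, and put $h=\kappa/N$. Each $Q_a/N$ lies within $O(\theta)$ of $ha$. Call $a$ a \emph{source} if $Q_a$ contains a white boundary site. Start with the list of all $a$ for which $Q_a$ meets $B_N\cup R^-$. Its length is bounded independently of $N$, and all other cells are cleared at time $0$. Repeatedly remove from the list any non-source $a$ such that, for each $u$, one of $a\pm u$ is not on the list. By Lemma~\ref{lem:erosion}, every removed cell is cleared at time $O(N)$.

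Let $\cK$ be the final list. Each non-source $a\in\cK$ has a direction $u$ with $a\pm u\in\cK$. Let $F$ be the union of $h\cK$ and the corresponding segments from $h(a-u)$ to $h(a+u)$. Every tip of $F$ has the form $ha$ with $a$ a source. For small $\theta$ and large $N$, the tips therefore lie within $\epsilon_0$ of $A$, and each $Q_a/N$ with $a\in\cK$ lies within $\epsilon_0$ of $F$. By Step 1, these sets $Q_a/N$ miss $E'$. So every site with $i/N\in E'$ lies in a cleared cell.

\paragraph{Step 4: conclusion.}
By Step 2, there is a finite union $E_0$ of closed cubes in $\Omega\setminus(\partial H^+\cup\partial H^-)$ with $\vol(\Omega\setminus E_0)<\epsilon$. For large $N$, at most $\epsilon N^d$ sites of $B_N$ have $i/N\notin E_0$. These are the exceptional sites. The sets $E_0\cap H^\pm$ and $E_0\setminus H^\pm$ are compact.

Step 3 applied to $E_0\setminus H^-$, its counterpart applied to $E_0\setminus H^+$, and Lemma~\ref{lem:forward} give (a). The set $E_0\cap H^+$ lies in a black frame $F$. Lemma~\ref{lem:plant} and (a) then give (b) for $\eta_N$, and the case of $-\eta_N$ is symmetric.

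For (c), assume $H^+\cap H^-=\emptyset$. On $E_0\setminus(H^+\cup H^-)$ both ranks are $O(N)$, so the estimates and the local solutions vanish by Lemmas~\ref{lem:forward} and~\ref{lem:sweep}. Next, choose $\delta$ so small that the closed $\delta$-neighborhood $F_\delta$ of $F$ is a black frame. The set $F_\delta\cap\overline\Omega$ is disjoint from $A$. Its part in $\Omega$ lies in the open set $H^+$, and so it is disjoint from $\overline{H^-}$. By Step 3, $\tau_+=O(N)$ on the set $S_N$ of Lemma~\ref{lem:plant}. Since $S_N$ is supported by $R^+$, Lemma~\ref{lem:backward} shows that on $S_N$ the local solutions are positive, and so are the estimates after $O(N)$ iterations. This covers $E_0\cap H^+$, and $E_0\cap H^-$ is symmetric. \qed

\section{Proof of Theorem~\ref{thm:any}}\label{sec:pf4}

We construct a black frame and a white frame that are disjoint and together fill most of $G$ in the pattern $\phi$. The pattern is first approximated by small boxes. Each box is then hung from the boundary on thin wires, which can avoid each other because $d\ge3$.

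\paragraph{Step 1: wires.}
Call a frame a \emph{wire frame} if it is a finite union of segments. We claim that each $p\in H^+$ lies in a black wire frame. Let $F\ni p$ be a black frame. Choose $\delta>0$ smaller than both $\dist(F,U^-)$ and the distance from the tips of $F$ to $\Omega$. Apply Lemma~\ref{lem:discrete} with this $p$ and a small $h$. For each $a\in\cK$ with $\dist(p+ha,\Omega)\le\delta/2$, it gives a direction $u$ with $a\pm u\in\cK$. Draw the segment from $p+h(a-u)$ to $p+h(a+u)$. The union of these segments contains $p$, because $0\in\cK$. It lies within $O(h)$ of $F$, and its tips are farther than $\delta/2$ from $\Omega$. This proves the claim.

\paragraph{Step 2: boxes in general position.}
Choose linearly independent $u_1,\dots,u_d\in D$. A \emph{box} is a closed parallelepiped with edges parallel to these vectors. Since $G$ is open and bounded, there are finitely many disjoint boxes in $G$, each colored black or white, such that
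\begin{equation}\label{eq:boxes}
\vol\{z\in G: z\text{ lies in no box of color }\phi(z)\}<\epsilon/2.
\end{equation}
By Step 1, there is a black wire frame $\Gamma^+$ that contains all vertices of the black boxes. Likewise there is a white wire frame $\Gamma^-$ for the white boxes.

Translate $\Gamma^+$ and the black boxes together by a vector $w$. For small $w$, all the properties above persist. For almost every $w$, the following also hold:
\begin{enumerate}[label=(\roman*)]
\item $\Gamma^+\cap\Gamma^-=\emptyset$;
\item each wire frame misses the $(d-2)$-dimensional faces of the boxes of the other color;
\item each wire frame meets the boundaries of the boxes of the other color in finitely many points.
\end{enumerate}
Indeed, (i) fails only for $w$ in a finite union of sets of dimension at most $2<d$. Condition (ii) fails only on a finite union of sets of dimension at most $d-1$. Condition (iii) fails only if a segment lies in the hyperplane of a facet, which confines $w$ to finitely many hyperplanes. Fix a small $w$ satisfying (i)--(iii).

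\paragraph{Step 3: filling the boxes.}
White wires may pierce a black box $\Pi$, so we cannot use all of it. For $z$ in the interior of $\Pi$, let $I(z)$ be the following H-shaped figure. It consists of the chord of $\Pi$ through $z$ parallel to $u_1$, together with the two chords parallel to $u_2$ through the ends of the first chord. The tips of $I(z)$ lie in $(d-2)$-dimensional faces of $\Pi$. If $I(z)$ meets $\Gamma^-$, then
\[
z\in(\Gamma^-+\R u_1)\ \cup\ \big((\Gamma^-\cap\partial\Pi)+\R u_1+\R u_2\big).
\]
By (iii), this is a finite union of sets of dimension at most $2$, so it has volume zero. Choose a compact set $Y_\Pi$ in the interior of $\Pi$ that avoids it. Do the same for the white boxes. We may choose these sets so that $\sum_\Pi\vol(\Pi\setminus Y_\Pi)<\epsilon/2$.

Let $F^+$ be the union of $\Gamma^+$, the $(d-2)$-dimensional faces of all black boxes $\Pi$, and all figures $I(z)$ with $z\in Y_\Pi$ for these boxes. This set is compact. It is at positive distance from $U^-$, since the boxes are compact subsets of $G$. Every point of a $(d-2)$-dimensional face, other than a vertex, is the midpoint of a segment in that face parallel to some $u_r$. The vertices lie on $\Gamma^+$. So every tip of $F^+$ is a tip of $\Gamma^+$, and $F^+$ is a black frame. Define the white frame $F^-$ in the same way.

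The two frames are disjoint. This follows from (i), (ii), the choice of the sets $Y_\Pi$, and the disjointness of the boxes. Let $Y$ be the set of $z$ that lie in $Y_\Pi$ for some box $\Pi$ of color $\phi(z)$. By \eqref{eq:boxes}, $\vol(G\setminus Y)<\epsilon$.

\paragraph{Step 4: planting.}
Replace $F^\pm$ by small closed neighborhoods that are still disjoint frames. For large $N$ and every $z\in Y$, the point $\lfloor Nz\rfloor/N$ then lies in $\Omega$ and in the frame of color $\phi(z)$. Choose $\delta>0$ with $4\delta<\dist(F^+,F^-)$. For $j\in B_N$, put $m^0_{j\to i}=\pm\eta_N$ if $\dist(j/N,F^\pm)\le2\delta$, and $m^0_{j\to i}=0$ otherwise. Lemma~\ref{lem:plant}, applied to both colors, gives the required signs for all $n\ge N$.

Finally, the sets $S_N^+$ and $S_N^-$ given by that lemma are disjoint. Let $\um$ be the barrier of Lemma~\ref{lem:barrier} for $S_N^+$, and let $\overline m$ be its color-reversed counterpart for $S_N^-$. By property (i) of that lemma, $\um\le\overline m$. By property (ii) and monotonicity, the iterates started from $\um$ increase and stay below $\overline m$. Their limit is a fixed point between $\um$ and $\overline m$. By property (iii), its estimates are positive on $S_N^+$ and negative on $S_N^-$. \qed

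\end{document}
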